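# Recovering normal groups from nearly clean windows among arbitrarily many outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild trimming looks for one population at a time and treats the rest of the sample as contamination. We study how accurate this strategy can be. A group of $N$ normal observations is mixed with any number of arbitrary points. We assume that $N$ is large relative to the squared dimension, and that some unknown region, bounded by a fixed number of quadrics, carries three quarters of the group's probability and few foreign points. An affine equivariant trimming scheme then estimates the size, location and scatter of the group at the optimal rate in total variation. Its allocation error obeys an oracle inequality, with leading constant one, against the best such region chosen with knowledge of the labels. Neither bound depends on the number of groups or on the contamination rate. The scheme also recovers these two quantities when the groups are large, overlap little and are not imitated by the outliers. Finally, when a group is a fixed fraction of a polynomially large sample, a clean region of any fixed positive probability suffices to compute, in polynomial time, a list of bounded length containing a fit of any fixed accuracy.

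**Key words:** Affine Equivariance; List Decoding; Oracle Inequality; Robust Clustering; Trimming

## 1 Introduction

Robust cluster analysis is commonly based on the model

$$G=(1-\epsilon)\sum_{k=1}^K\pi_k\Phi_{\mu_k,\Sigma_k}+\epsilon G_1, \tag{1}$$

where $\Phi_{\mu,\Sigma}$ is the $v$-variate normal distribution and $G_1$ is unspecified. Methods such as TCLUST (García-Escudero et al., 2008) need $K$, a trimming level and a bound on eigenvalue ratios. Cerioli et al. (2019) propose to fit one population at a time, by trimming far more than half of the data. They study the breakdown of estimators anchored at a point, which are not affine equivariant, and support the resulting clusters by examples. They leave open a stopping rule with simultaneous error control, and the precise estimation of $\epsilon$ and of the mixing proportions.

The question behind their proposal is whether a group can be recovered with an accuracy that depends only on its own surroundings. The goal of this work is to show that it can. Suppose that a group of size $N$ has a *window*, a region that carries most of its probability and only $\delta N$ foreign points, with $\delta$ and $v^2/N$ small. Let $M$ be the number of mistakes made by the best region when the labels are known. For regions of fixed complexity, Theorem 1 gives an estimation error of order $\delta+v/\sqrt N$ and at most

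$$M+O\big\{\delta M\log(e+N/M)+\sqrt{Mv^2\log N}+v^2\log N\big\}$$

mistakes. The last two terms are familiar from supervised learning. The term containing $\delta$ is of second order, since $\delta\le M/N$, and we show that it cannot be removed. Theorem 2 deals with $K$ and $\epsilon$. Theorem 3 gives a polynomial-time method which needs only a window of fixed positive probability, so that most of the group may be buried under other points.

Polynomial-time robust learning of general normal mixtures needs a known $K$ and a small $\epsilon$ (Bakshi et al., 2022). Dmitriev et al. (2024) let the outliers outnumber some groups, but estimate means only. With a majority of outliers and no window, Ivkov and Kothari (2022) compute a short list containing a fit whose total variation error is bounded away from one. Chen et al. (2025) reach arbitrary accuracy when $\Sigma$ is known. Theorem 3 reaches it for unknown $\Sigma$, where some condition such as ours is needed (see §5). Estimation from a truncated normal sample (Daskalakis et al., 2018; Lee et al., 2024) corresponds to a window outside which nothing is observed.

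Several ingredients are borrowed. Fitting a normal model within a trimmed region is studied by Cuesta-Albertos et al. (2008), and possibly overlapping clusters are sought one at a time by Hennig (2003). We compare fits as Yatracos (1985) does, and we extrapolate from a window by polynomial anti-concentration, as in Daskalakis et al. (2018). Our allocation criterion is the risk identity of positive–unlabelled learning (du Plessis et al., 2014). Extracting a subspace from filtered Hermite moments is an idea of Chen et al. (2025). The main new device is an exchangeability argument which shows that such a subspace captures the scatter matrix of a group with a window.

The scheme is defined in §2 and analysed in §3. In §4 we turn to the number of groups, and in §5 to computation. Some limitations are discussed in §6.

## 2 Multivariate trimming through windows

### 2.1 Groups and windows

The data are $x_1,\dots,x_n\in\mathbb R^v$, and $X(B)$ is the number of them in a set $B$. A *group* is a subcollection of $N$ independent draws from a nonsingular normal law $P$, with density $p$. Its empirical law is $P_N$. The remaining points are *foreign*. They are arbitrary and may be chosen after seeing the group.

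An *intensity* is a positive multiple $f$ of a normal density. We write $F(B)=\int_Bf$ and $|f|=F(\mathbb R^v)$. The intensity of the group is $f=Np$. A bound $\|\hat f-f\|_1\le tN$ implies that the relative error on $N$ and the total variation error on $P$ are both at most $t$.

A *quadratic* is a polynomial of degree at most two. Let $\mathcal A_j$ be the class of intersections of at most $j$ sets $\{q\le0\}$ or $\{q<0\}$, with $q$ quadratic. We fix $J\ge1$ and put $\mathcal A=\mathcal A_J$ and $\mathcal B=\mathcal A_{2J+1}$. Thus $\mathcal A$ contains all ellipsoids, and the cells of quadratic discriminant analysis for $J+1$ populations.

Let $\operatorname{err}(A)$ be the number of members of the group outside $A$ plus the number of foreign points in $A$. Define

$$M=\min_{A\in\mathcal A}\operatorname{err}(A),\qquad 
\delta_\beta=\min_{A\in\mathcal A,\;P(A)\ge\beta}\frac{\#\{\text{foreign points in }A\}}{N},\qquad \delta=\delta_{3/4}.$$

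We write $\ell(y)=\log(e+1/y)$, with $0\cdot\ell(0)=0$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 The trimming scheme

A pair $(A,f)$, with $A\in\mathcal A$ and $f$ any intensity, is *admissible* if $F(A)\ge\frac34|f|$. Its discrepancy is

$$\Delta(A,f)=|f|^{-1}\sup_{B\in\mathcal B,\;B\subseteq A}|X(B)-F(B)|.$$

The points outside $A$ are trimmed, however many they are. Fix a minimum group size $n_0\ge0$ and a tolerance $0<\tau\le\tau_0$, where $\tau_0\le1/20$ is a small universal constant. A *candidate* is an admissible pair with $|f|\ge n_0$ and $\Delta\le\tau$. Two candidates *conflict* if

$$X(A\cap A')\ge\tfrac14\max(|f|,|f'|).$$

1. **Selection.** Among the remaining candidates, take one whose discrepancy is at most twice the infimum. Report its intensity $\hat f$.
2. **Pruning.** Discard every candidate that conflicts with the selected one. Return to step 1 until no candidate is left.
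3. **Allocation.** For each reported $\hat f$, report a region $\hat A\in\mathcal A$ that minimizes, to within 1,
$$R(A)=X(A)+2\hat F(A^c). \tag{2}$$

Every candidate has $X(A)\ge0.7|f|$, so $|f|\le2n$. Taking $B$ to be a single data point gives $\Delta\ge1/(2n)$, and step 1 is well defined. Two candidates that retain the same units conflict, so the scheme stops.

All the criteria are affine invariant. If the data span $\mathbb R^v$, we make the remaining choices by a fixed rule in the coordinates given by the first $v+1$ affinely independent observations. The output is then exactly affine equivariant. Our bounds hold however these choices are made.

### 2.3 Tools

For a normal law $P$ and a nonzero quadratic $q$, with norms in $L^p(P)$,

$$P(|q|\le s\|q\|_2)\le C\sqrt s,\qquad \|q\|_p\le p\|q\|_2\quad(p\ge1). \tag{3}$$

The first inequality is due to Carbery and Wright (2001), and the second is hypercontractivity (Janson, 1997, Ch. 5). Expanding the exponential gives

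$$\|e^q-1\|_p\le\sum_{j\ge1}\frac{(jp\|q\|_2)^j}{j!}\le2ep\|q\|_2\qquad\text{if } 2ep\|q\|_2\le1. \tag{4}$$

For $\eta\in(0,1)$ put

$$V=v^2J\log(2J)+\log(2/\eta),\qquad V'=V\log(e+N/V).$$

The VC dimension of $\mathcal B$ is at most $CV$. By the uniform and relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, §3 and §5.1), with probability at least $1-\eta$,

$$\sup_{B\in\mathcal B}|P_N(B)-P(B)|\le C\sqrt{V/N}, \tag{5}$$

and, for all $A\in\mathcal A$ and $s=CV'/N$,

$$|P_N(A^c)-P(A^c)|\le\sqrt{sP(A^c)}+s. \tag{6}$$

This event does not involve the foreign points.

## 3 Robustness properties and an oracle inequality

We first show that an intensity is determined, in a stable way, by any substantial piece of it.

**Proposition 1** *Let $f$ and $f'$ be intensities.*

*(a) Let $0<b\le1$, $F(D)\ge b|f|$ and $\int_D|f-f'|\le u|f|$, with $u\le cb^3$. Then $\|f-f'\|_1\le Cb^{-3}u|f|$.*

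*(b) If $\|f-f'\|_1\le t|f|$, $F(B)\le y|f|$ and $t\ell(y)\le c$, then $|F'(B)-F(B)|\le Cty\ell(y)|f|$.*

*Proof.* Put $P=F/|f|$ and $q=\log(f'/f)$, which is a quadratic. By Markov's inequality, $|e^q-1|\le2u/b$ on a subset of $D$ of probability at least $b/2$. There $|q|\le4u/b$. Thus (3) gives $\|q\|_2\le Cu/b^3$, and (a) follows from (4).

In (b), the same argument with $D=\mathbb R^v$ gives $\|q\|_2\le Ct$. By Hölder's inequality with $p=\ell(y)$, and by (4),
$$\int_B|e^q-1|\,dP\le y^{1-1/p}\|e^q-1\|_p\le Cty\ell(y).\qquad\square$$

It follows that two candidates either share few units or carry almost the same fit.

**Proposition 2** *Let $(A,f)$ and $(A',f')$ be candidates with discrepancies $\Delta$ and $\Delta'$. Let $a=\max(|f|,|f'|)$ and $0<b\le1$.*

*(a) If $X(A\cap A')\ge ba$ and $\tau\le cb^3$, then $\|f-f'\|_1\le Cb^{-3}(\Delta+\Delta')a$.*

*(b) If $\|f-f'\|_1\le a/20$, then the two candidates conflict.*

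*Proof.* Assume that $|f|=a$ and put $D=A\cap A'$. The sets $D\cap\{f>f'\}$ and $D\cap\{f\le f'\}$ belong to $\mathcal B$ and lie in both windows. Hence $\int_D|f-f'|\le2(\Delta+\Delta')a$. In case (a), $F(D)\ge(b-\Delta)a\ge ba/2$, and Proposition 1(a) applies.

In case (b), $F(A^c)\le0.25a$ and $F(A'^c)\le0.3a$. So $X(D)\ge(0.45-\tau)a\ge a/4$. $\square$

Criterion (2) uses the fit only on the complement of the region, where the group has little mass. This is why the estimation error has only a second-order effect on allocation.

**Proposition 3** *Let $f$ be the intensity of a group, $\kappa\ge1$ and $s>0$. Let $A^*$ and $\hat A$ be Borel sets that satisfy (6), with $\operatorname{err}(A^*)=mN\le N$ and $R(\hat A)\le R(A^*)+sN$. Suppose that $\|\hat f-f\|_1\le\kappa(d+\sqrt s)N$ for some $0\le d\le m$. If $d+\sqrt s$ is below a constant depending only on $\kappa$, then*
$$\operatorname{err}(\hat A)/N\le m+C\kappa\{dm\ell(m)+\sqrt{ms}+s\}.$$

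*Proof.* For every set $A$,
$$\operatorname{err}(A)=X(A)+2NP_N(A^c)-N. \tag{7}$$
Put $t=\kappa(d+\sqrt s)$, $y_0=m+s$ and $y=\max\{y_0,P(A^{*c}),P(\hat A^c)\}$. The quantity $t\ell(y_0)\le\kappa\{d\ell(d)+\sqrt s\,\ell(s)\}$ is as small as we wish. By Proposition 1(b) and (6), both sets satisfy
$$|\hat F(A^c)/N-P_N(A^c)|\le Ct\ell(y_0)y+2\sqrt{sy}.$$
Comparison of (2) with (7) gives
$$\operatorname{err}(\hat A)/N\le m+Ct\ell(y_0)y+9\sqrt{sy}. \tag{8}$$

Both sets also satisfy $P(A^c)\le\operatorname{err}(A)/N+2\sqrt{sy}$. Therefore $y\le y_0+y/2+11\sqrt{sy}$, so $y\le Cy_0$. Since $d\ell(m)$ and $\sqrt{y_0}\,\ell(y_0)$ are bounded,
$$ty_0\ell(y_0)\le C\kappa\{dm\ell(m)+\sqrt{sy_0}\}.$$
Substitution in (8) ends the proof. $\square$

**Theorem 1** *There is a universal constant $C_0$ with the following property. Consider a group of size $N\ge n_0$ and intensity $f$. With probability at least $1-\eta$, simultaneously for all configurations of foreign points such that*
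$$C_0\big(\delta+\sqrt{V/N}\big)\le\tau,$$
*exactly one reported intensity satisfies $\|\hat f-f\|_1\le N/100$. This intensity and its region satisfy*
$$\|\hat f-f\|_1\le C\big(\delta+\sqrt{V/N}\big)N, \tag{9}$$
$$\operatorname{err}(\hat A)\le M+C\big\{\delta M\,\ell(M/N)+\sqrt{MV'}+V'\big\}. \tag{10}$$
*Moreover, $\delta\le M/N$.*

*Proof.* Assume (5) and (6), and let $A$ attain the minimum that defines $\delta$. Then $\Delta(A,f)\le\delta+C\sqrt{V/N}\le\tau$, so $(A,f)$ is a candidate. It is eventually discarded, through conflict with a selected candidate of discrepancy at most $2\Delta(A,f)$. Proposition 2(a), with $b=1/4$, gives
$$\|\hat f-f\|_1\le C\Delta(A,f)\max(N,|\hat f|).$$
As $\tau_0$ is small, this implies $|\hat f|\le2N$, then (9), and then $\|\hat f-f\|_1\le N/100$.

Two selected candidates within $N/100$ of $f$ would conflict, by Proposition 2(b). Step 2 excludes this.

Let $A^*$ attain $M$. If $M\le N/8$, then (5) gives $P(A^*)\ge3/4$, so $\delta\le M/N$. Otherwise $\delta\le\tau\le M/N$. Now (10) follows from Proposition 3 with $d=\delta$. $\square$

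Neither $n$ nor the number of other groups appears in Theorem 1. When the window is clean, the size and the parameters of the group are estimated at the root-$N$ rate, even if its tails are heavily contaminated.

For fixed $J$ and $\eta$, the second term in (9) has order $v/\sqrt N$, the minimax rate for a clean normal sample (Devroye et al., 2020). The terms in $\delta$ are also unavoidable.

**Proposition 4** *Let $0<d\le m\le c$. There is a distribution $G$ with two decompositions $G=\pi P+(1-\pi)G_1=\pi P'+(1-\pi)G_1'$, where $P$ and $P'$ are normal and at total variation distance at least $cd$, for which the following holds.*

*In each decomposition, a set in $\mathcal A_1$ has probability at least $3/4$ under the normal component and foreign mass at most $d\pi$. The Bayes region is in $\mathcal A_1$, with error between $m\pi$ and $2m\pi$. Yet any rule that labels $n$ independent draws from $G$ makes, under one of the decompositions, at least $c\,dm\log(1/m)\,n\pi$ more mistakes in expectation than the Bayes rule.*

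*Proof.* Let $P=N(0,I)$, and obtain $P'$ by changing the first variance to $1+d$. Their total variation distance lies between $cd$ and $d$. Let $T$ be the set where the first coordinate exceeds $z$ in absolute value, with $P(T)=m$. Then $z^2$ has order $\log(1/m)$. For small $c$, the densities satisfy $1/2\le p'/p\le2$ off $T$, and $p'/p\ge1+dz^2/8$ on $T$.

Put $g=\max(p,p')$ off $T$ and $g=p+p'$ on $T$. Let $G$ have density $\pi g$, with $\pi^{-1}=\int g$. The set $T^c$ is the required window. The Bayes regions are $T^c$ for $P$ and $\mathbb R^v$ for $P'$, and both have error between $m\pi$ and $(m+d)\pi$.

The data have the same law under both decompositions. Calling a point of $T$ a member has conditional excess risk $(p'-p)/g$ under the first. Calling it foreign has the same excess risk under the second. The two expected excesses therefore add up to at least $n\pi\int_T(p'-p)\ge n\pi mdz^2/8$. $\square$

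## 4 Wild trimming for robust cluster analysis

Suppose now that the data contain $K$ disjoint groups, and call the other units *outliers*. Since $G_1$ in (1) could itself be normal, $K$ is not identifiable without a condition. We say that the outliers *imitate a group at level $\zeta$* if some admissible pair with $|f|\ge n_0$ has discrepancy at most $\zeta$ when $X$ counts the outliers only. For $\zeta\le1/4$ this cannot happen if there are fewer than $n_0/2$ outliers, but the absence of imitation puts no upper limit on their number.

**Theorem 2** *Let $0<\pi_0\le1$ and $0<\zeta\le1/4$. Run the scheme with $n_0=\pi_0n$ and $\tau\le c(\zeta\pi_0)^3$, and let $\hat K$ be the number of reported fits.*

*(a) For every data set, $\hat K\le2/\pi_0$.*

*(b) With probability at least $1-K\eta$ the following holds. If every group has $N_k\ge n_0$ and $C_0(M_k/N_k+\sqrt{V/N_k})\le\tau$, and the outliers do not imitate a group at level $\zeta$, then $\hat K=K$. Fits and groups correspond one to one, and each pair satisfies (9) and (10). In particular, $1-\sum_k|\hat f_k|/n$ differs from the proportion of outliers by at most*
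$$C\Big\{\sum_k\delta^{(k)}N_k/n+\sqrt{KV/n}\Big\},$$
*where $\delta^{(k)}$ is the value of $\delta$ for group $k$.*

*Proof.* Put $b=\zeta\pi_0/15$. By both parts of Proposition 2, any two selected candidates satisfy $X(A\cap A')<b\max(|f|,|f'|)$. If there were $L=\lfloor2/\pi_0\rfloor+1\le3/\pi_0$ of them, Bonferroni's inequality would give
$$n\ge(0.7-bL)\sum_{i\le L}|f_i|\ge L\pi_0n/2>n.$$
This proves (a).

For (b), assume (5) and (6) for every group. Let $A_k$ attain $M_k$. Then $(A_k,f_k)$ is a candidate and $\delta^{(k)}\le M_k/N_k$, so Theorem 1 assigns a fit to each group.

If groups $j\ne k$ had the same fit, then $\|f_j-f_k\|_1\le(N_j+N_k)/100$. By (5), $A_k$ would contain more than $N_k/2$ members of group $j$. This contradicts $M_k\le\tau N_k$.

Suppose that a further candidate $(A,f)$ is selected. For every $k$ we have $X(A\cap A_k)<b\max(|f|,N_k)$. Otherwise Proposition 2(a) would give $\|f-f_k\|_1\le N_k/100$, against the uniqueness in Theorem 1. Since $K\le1/\pi_0$ and $n\le|f|/\pi_0$, the number of group members in $A$ is at most
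$$\sum_k\{b(|f|+N_k)+M_k\}\le(2b+\tau)|f|/\pi_0.$$
Removing them leaves a discrepancy of at most $\tau+(2b+\tau)/\pi_0\le\zeta$. The outliers would then imitate a group, which is excluded.

The last claim follows by summing (9) and applying the Cauchy–Schwarz inequality. $\square$

The probability $K\eta$ covers all the windows and trimming levels examined. In this sense the stopping rule of step 2 has simultaneous error control.

## 5 Wild trimming in polynomial time

The scheme of §2.2 is an exhaustive search. We now give a method whose cost is polynomial in the dimension and which accepts windows of any probability $\beta>0$. We count arithmetic operations and follow the usual convention that semidefinite programs of polynomial size are solved exactly in polynomial time.

**Theorem 3** *Fix $J\ge1$, $\pi_0,r\in(0,1)$ and $\beta\in(0,3/4]$. There are constants $\kappa_0=\kappa_0(\pi_0,\beta)$ and $\kappa_1=\kappa_1(J,\pi_0,\beta,r)$, and a randomized algorithm that, given $n\ge(2v)^{\kappa_1}$ points, returns at most $\kappa_1$ pairs $(\hat f,\hat A)$ in time $n^{\kappa_1}$. For any group of size $N\ge\pi_0n$, the following holds with probability at least $0.9$. If $\delta_\beta\le1/\kappa_0$, one of the pairs satisfies*
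$$\|\hat f-f\|_1\le(\kappa_0\delta_\beta+r)N,\qquad 
\operatorname{err}(\hat A)\le M+\kappa_0\delta_\beta M\,\ell(M/N)+rN.$$

Here $\hat A$ is a sublevel set of a polynomial and need not belong to $\mathcal A$.

Without a condition on the foreign points, no list of bounded length can be this accurate. Indeed, $N(0,I)$ dominates $\frac12N(0,I-\frac34uu')$ for every unit vector $u$, and exponentially many of these normal laws are a constant distance apart.

### 5.1 The algorithm

**Step 1: rough fits.** We use the main theorem of Ivkov and Kothari (2022). For fixed $\pi_0$, if $n$ exceeds a fixed power of $2v$ and the data contain at least $\pi_0n$ independent draws from a normal law $P$, their algorithm returns in polynomial time a list of normal laws of bounded length. With probability at least $0.99$, one of them is within total variation distance $1-c(\pi_0)$ of $P$, where $c(\pi_0)>0$.

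We run the remaining steps for each nonsingular law in the list and analyse the good one. Choose coordinates in which it is $P_0=N(0,I)$, with density $p_0$, expectation $E_0$ and $L^2$ norm $\|\cdot\|$. In an eigenbasis of $\Sigma$, with eigenvalues $s_i$, the Hellinger affinity of $P$ and $P_0$ is
$$\prod_i\Big(\frac{2\sqrt{s_i}}{1+s_i}\Big)^{1/2}\exp\Big\{-\frac{\mu_i^2}{4(1+s_i)}\Big\}\ge c(\pi_0).$$
Thus $|\mu|$, $\|\Sigma-I\|_F$ and $\|\Sigma^{-1}\|_{op}$ are bounded in terms of $\pi_0$. Our target is the quadratic $\xi=\log\{f/(np_0)\}$. For some $\rho=\rho(\pi_0)$, all quadratics $q$ and all Borel sets $B$,
$$\|\xi\|\le\rho,\qquad \rho^{-1}\|q\|\le\|q\|_{L^2(P)}\le\rho\|q\|,\qquad P(B)\log\frac1{P_0(B)}\le\rho. \tag{11}$$
The first two bounds follow from the formulae for the mean and variance of a quadratic. The third follows from the bounded Kullback–Leibler divergence. All three persist when independent standard normal coordinates are appended.

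**Step 2: soft trimming.** Fix a degree $k$ and $\gamma>0$. For $w\in[0,1]^n$ put $\nu=n^{-1}\sum_iw_i\delta_{x_i}$. Let $h$ be the polynomial of degree at most $k$ such that
$$E_0(hg)=\int g\,d\nu\qquad\text{for all polynomials } g \text{ of degree at most } k. \tag{12}$$
Choose $w$ to maximize the concave function $n^{-1}\sum_iw_i-\gamma\|h\|^2/2$. Comparison with $w=0$ bounds $\|h\|$, and the derivative in $w_i$ is $\{1-\gamma h(x_i)\}/n$. Hence
$$\|h\|^2\le\Lambda^2:=2/\gamma,\qquad w_i=1\ \text{ whenever } h(x_i)<1/\gamma. \tag{13}$$

**Step 3: a subspace.** Write $h=\sum_{l\le k}\langle T_l,\mathsf H_l\rangle/\sqrt{l!}$, where the $\mathsf H_l$ are the Hermite tensors and the $T_l$ are symmetric. Then $\sum_l\|T_l\|_F^2=\|h\|^2$. For a vector $u$ and a symmetric matrix $U$, put
$$|u|_h^2=\sum_{l\ge1}\|T_l(u,\cdot)\|_F^2,\qquad |U|_h^2=\sum_{l\ge2}\|T_l(U,\cdot)\|_F^2,$$
where one and two indices are contracted, respectively. Both quadratic forms have trace at most $\Lambda^2$. Also $|(uz'+zu')/2|_h\le|u|_h|z|$.

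Fix $\sigma\in(0,1)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the first form, padded with zeros. Take the least $d\ge0$ with $(d+1)\lambda_{d+1}\le\sigma^6$. Comparison with the harmonic series gives $d\le\exp(\Lambda^2/\sigma^6)$. Let $Y$ be the span of the first $d$ eigenvectors and $W=Y^\perp$. Then
$$|u|_h\le\sigma^3|u|/\sqrt{d+1}\qquad(u\in W). \tag{14}$$

Restrict the second form to symmetric matrices on $W$, and let $\mathcal M$ be the operator that represents it. Let $\mathcal S$ be the span of its eigenvectors with eigenvalue above $\sigma^2$, so that $\dim\mathcal S\le\Lambda^2/\sigma^2$. Each $S\in\mathcal S$ equals $\mathcal M\tilde S$ with $\|\tilde S\|_F\le\|S\|_F/\sigma^2$. For a unit vector $u\in W$ we have $|u'Su|\le|uu'|_h|\tilde S|_h\le\sigma^3\Lambda\|\tilde S\|_F$. Therefore
$$\|S\|_{op}\le\Lambda\sigma\|S\|_F\qquad(S\in\mathcal S). \tag{15}$$

Put $q_S(x)=(x'Sx-\operatorname{tr}S)/2$. Let $\mathcal V$ be spanned by the $q_S$, $S\in\mathcal S$, and by all quadratics in the $Y$-coordinates. Its dimension is bounded independently of $v$.

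**Step 4: the list.** Take a $\zeta$-net of the ball of radius $\rho$ in $\mathcal V$. For each $\hat\xi$ in the net, report $\hat f=np_0e^{\hat\xi}$ if it is integrable, in which case it is an intensity. The accuracy $\zeta$ and the regions are specified in §5.3.

### 5.2 Why the subspace captures the group

The idea is that the part of $\xi$ outside $\mathcal V$ is invisible to $\nu$. Moving it to fresh coordinates produces copies of the group, each with its own window. Two of these windows must overlap, and two normal intensities that nearly agree on the overlap must be close.

Enlarge the space to $Y\oplus W_1\oplus\dots\oplus W_L$, where $W_1=W$ and the other $W_i$ are copies of $W$. Extend $P_0$, $P$ and $\nu$ by independent standard normal coordinates. Write a quadratic on $\mathbb R^v$ as $q=u+q_S$, where $S$ is the orthogonal projection of its Hessian on $\mathcal S$. Define
$$q^{(i)}(y,z_1,\dots,z_L)=u(y,z_i)+q_S(z_1).$$
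Then $q^{(1)}=q$ and $\|q^{(i)}\|=\|q\|$. Since $E_0(u\mid y)+q_S\in\mathcal V$,
$$\|q^{(1)}-q^{(2)}\|=\sqrt2\,\|u-E_0(u\mid y)\|\ge\operatorname{dist}(q,\mathcal V). \tag{16}$$

**Proposition 5** *Fix $k,\Lambda,L,J$ and $\rho$. Let $q_0,\dots,q_J$ be quadratics of norm at most $\rho$, and let $Z=(q_j^{(i)})_{i,j}$. For each fixed monomial $g$, a permutation of the indices $i$ changes $E_0g(Z)$ and $E_0\{hg(Z)\}$ by amounts that tend to zero with $\sigma$, uniformly in $v$, $h$ and the $q_j$.*

*Proof.* Consider $q=\sum t_{ij}q_j^{(i)}$, with $t$ in a small fixed real neighbourhood of zero. Let $b$ be its gradient at the origin. Its Hessian is $H=U+S$, where $U$ comes from the terms $u(y,z_i)$ and $S\in\mathcal S$ acts on $W_1$. We may assume that $|b|,\|U\|_F,\|S\|_F\le1/4$.

A permutation leaves $E_0q$ and $S$ unchanged. It replaces $(b,U)$ by $(Ob,OUO')$, where the orthogonal map $O$ fixes $Y$ and permutes the $W_i$. The $W_1W_1$ blocks of $U$ and of $OUO'$ are both orthogonal to $\mathcal S$.

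Tilting $P_0$ by $e^q$ gives $N(\mu_q,I+D_q)$, where
$$\mu_q=(I-H)^{-1}b,\qquad D_q=\sum_{l\ge1}H^l,\qquad \log E_0e^q=E_0q+\frac{b'\mu_q}2+\sum_{l\ge2}\frac{\operatorname{tr}H^l}{2l}.$$
By telescoping, $H^l-U^l$ is at most $l2^{1-l}\|S\|_{op}$ in Frobenius norm for $l\ge2$, and in trace norm for $l\ge3$. Put $\mu_U=(I-U)^{-1}b$ and $\Gamma=U^2(I-U)^{-1}$; the latter has trace norm at most 1. From (15) and $\langle U,S\rangle=0$ we obtain, in Euclidean and Frobenius norm,
$$\mu_q=\mu_U+O(\sigma),\qquad D_q=S+U+\Gamma+O(\sigma),$$
$$\log E_0e^q=E_0q+\frac{b'\mu_U}2+\sum_{l\ge2}\frac{\operatorname{tr}U^l}{2l}+\frac{\|S\|_F^2}4+O(\sigma).$$
Thus the permutation changes $E_0e^q$ by $O(\sigma)$.

The ratio $E_0(he^q)/E_0e^q$ is the mean of $h$ under the tilted law. By the generating function of the Hermite tensors, it is a linear combination, with fixed coefficients, of the terms
$$\langle T_l,\;D_q^{\otimes j}\otimes\mu_q^{\otimes(l-2j)}\rangle,$$
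where $\mu_q$ and $D_q$ are restricted to $Y\oplus W_1$. It therefore suffices to show that the restrictions of $\mu_U$ and $U+\Gamma$ change by $O(\sigma)$ in the seminorms $|\cdot|_h$. We check each block.

- The $Y$ component of $\mu_U$ and the $YY$ block of $U+\Gamma$ do not change.
- The $W_1$ component of $\mu_U$ has seminorm $O(\sigma^3)$, by (14).
- The off-diagonal block is a sum of $d$ symmetrized products of a unit vector and a vector $z_a\in W_1$, with $\sum_a|z_a|^2\le C$. By (14) its seminorm is $O(\sigma^3)$.
- The $W_1W_1$ block of $U$ is orthogonal to $\mathcal S$, so its seminorm is at most $\sigma$.
- The $W_1W_1$ block of $\Gamma$ has trace norm at most 1. Its spectral decomposition and (14) bound its seminorm by $\sigma^3$.

The last four bounds also hold after the permutation. Hence both $E_0e^q$ and $E_0(he^q)$ change by $O(\sigma)$.

As functions of $t$, both are analytic and uniformly bounded on a fixed complex neighbourhood of zero, by (4), (13) and the Cauchy–Schwarz inequality. By Montel's theorem and the identity theorem, the change in each derivative at zero tends to zero uniformly. These derivatives are the required moments. $\square$

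**Proposition 6** *Put $a=\pi_0\beta/2$ and $L=\lceil2/a\rceil$. There is $\kappa=\kappa(\pi_0,\beta)$ such that, for every $\zeta>0$, one can choose $\gamma,k,\sigma$ and $\omega>0$, depending only on $J,\pi_0,\beta,\zeta$, with the following property. Suppose that $N\ge\pi_0n$, that (11) holds, and that $|P_N-P|\le\omega$ on $\mathcal A_{2L(J+1)}$ and on all sets $\{g\ge0\}$ with $\deg g\le k$. If $\delta_\beta+2\zeta\le a^2/32$, then*
$$\operatorname{dist}(\xi,\mathcal V)\le\kappa(\delta_\beta+\zeta).$$

*Proof.* By (13), $P_0(h\ge1/\gamma)\le2\gamma$. Using (11), fix $\gamma$, independently of $k$, so that $P(h\ge1/\gamma)\le\zeta$. When $\omega\le\zeta$, at most $2\zeta N$ members then have weight below one.

Suppose that no choice of $k,\sigma,\omega$ works. Take a sequence of counterexamples with $k\to\infty$ and $\omega\to0$. Let $\sigma$ decrease so fast that the changes in Proposition 5 are at most $1/k$ for all monomials of degree at most $k/2$.

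In each counterexample put $q_0=\xi$, and let $q_1,\dots,q_J$ define a window $A$ that attains $\delta_\beta$. Replace missing or trivial constraints by $q_j=-1$, and normalize so that $\|q_j\|=1$ for $j\ge1$. Let $Z=(q_j^{(i)})$, and denote the coordinates of its range by $z_{ij}$.

*Limit measures.* By (12) and (13), every polynomial $g$ eventually satisfies $|\int g(Z)\,d\nu|\le\Lambda\|g(Z)\|$. Together with (3), this bounds all moments of $Z$ under $P_0$ and under $\nu$. Pass to a subsequence along which the two image measures converge, weakly and with all moments, to $Q$ and $Q_\nu$. Assume also that $\delta_\beta+2\zeta\to u$.

The same moment bounds show that $Q$ and $Q_\nu$ have finite exponential moments near zero, so they are determined by their moments. By Proposition 5, both are invariant under permutations of $i$. The mass of $Q_\nu$ is at most one.

Put $Q_i=e^{z_{i0}}Q$ and $\mathcal O_i=\{z_{ij}<0\text{ for }1\le j\le J\}$. By (11), $E_0(e^\xi|\xi|)$ is bounded, so $e^\xi$ is uniformly integrable. Hence $Q_1$ is the weak limit of the images of $e^\xi P_0=(N/n)P$. By (3), the boundary of $\mathcal O_1$ is $Q$-null. It follows that $Q_1(\mathcal O_1)\ge\pi_0\beta=2a$.

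*Every copy has a window.* Let $\psi$ be continuous, with $|\psi|\le1$ and compact support in $\mathcal O_1$. Then $\psi(Z)$ vanishes unless the original coordinates lie in $A$. Removing the foreign points and restoring the weights of the members changes $\int\psi(Z)\,d\nu$ by at most $\delta_\beta+2\zeta$.

For fixed values of the added coordinates, the inverse image of a box under $Z$ belongs to $\mathcal A_{2L(J+1)}$. Since $\psi$ is a uniform limit of step functions, $P_N$ may be replaced by $P$ at a cost $o(1)$. Passing to the limit and using invariance, we obtain the total variation bounds
$$|Q_\nu-Q_i|(\mathcal O_i)\le u,\qquad i=1,\dots,L. \tag{17}$$

*Two windows overlap.* The common value $a'=Q_\nu(\mathcal O_i)$ is at least $a$. The Cauchy–Schwarz inequality for $\sum_i1_{\mathcal O_i}$ gives
$$(La')^2\le La'+L^2Q_\nu(\mathcal O_1\cap\mathcal O_2).$$
So $Q_\nu(\mathcal O_1\cap\mathcal O_2)\ge a^2/2$. By (17),
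$$Q_1(\mathcal O_1\cap\mathcal O_2)\ge a^2/4,\qquad \int_{\mathcal O_1\cap\mathcal O_2}|e^{z_{20}-z_{10}}-1|\,dQ_1\le2u.$$
Markov's inequality now gives $Q_1(|z_{20}-z_{10}|<33u/a^2)\ge a^2/8$. This set is open, so eventually
$$P\big(|\xi^{(2)}-\xi^{(1)}|<33u/a^2\big)\ge a^2/9.$$
By (3), (11) and (16), $\operatorname{dist}(\xi,\mathcal V)\le C\rho u/a^6$. Eventually $u\le3(\delta_\beta+\zeta)$, so this is a contradiction when $\kappa>3C\rho/a^6$. $\square$

### 5.3 Allocation

We minimize (2) approximately by polynomial regression and thresholding, following Kalai et al. (2008). The approximation that we need is a form of the known duality between moment matching and polynomial majorants (see Diakonikolas et al., 2010).

**Proposition 7** *For every $J$ and $s>0$ there is $k'$ with the following property. For every normal law $\hat P$, in any dimension, and every $A\in\mathcal A$, some polynomial $g\ge1_{A^c}$ of degree at most $k'$ has $\int g\,d\hat P\le\hat P(A^c)+s$.*

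*Proof.* We may assume that $A$ is defined by quadratics $q_1,\dots,q_J$ of unit norm in $L^2(\hat P)$. By (3), there is a fixed continuous $\psi:\mathbb R^J\to[0,1]$ such that $\psi(q_1,\dots,q_J)$ dominates $1_{A^c}$ and has mean at most $\hat P(A^c)+s/2$. The possible laws of $(q_1,\dots,q_J)$ have uniformly bounded exponential moments near zero. Their weak closure is therefore compact, and moments are continuous on it.

Fix $Q$ in this closure. On the continuous functions of polynomial growth, consider the sublinear functional
$$\varphi\mapsto\inf\Big\{\int g\,dQ:\ g\ge\varphi,\ g\text{ a polynomial}\Big\}.$$
By the Hahn–Banach theorem, it dominates a linear functional that has the same value at $\psi$. This linear functional is positive, and so is integration against a measure. The measure has the moments of $Q$, and therefore equals $Q$.

Thus some polynomial $g\ge\psi$ has $\int(g-\psi)\,dQ<s/2$. The inequality persists near $Q$, and a finite subcover bounds the degree. $\square$

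*Proof of Theorem 3.* Let $s>0$ be small and $\zeta=\sqrt s$. Choose $\gamma,k,\sigma,\omega$ from Proposition 6, and $k'$ from Proposition 7 with accuracy $s/20$. All the classes of sets involved have VC dimension bounded by a fixed power of $2v$. For large $\kappa_1$, with probability at least $0.99$, we therefore have $|P_N-P|\le\min(\omega,s)$ on the classes in Proposition 6 and on all sublevel sets of polynomials of degree at most $k'$.

Assume this event, the success of step 1, and $\delta_\beta\le1/\kappa_0$ with $\kappa_0$ large. Proposition 6 gives a point of the net with $\|\hat\xi-\xi\|\le(\kappa+1)(\delta_\beta+\zeta)$. By (11) and (4),
$$\|\hat f-f\|_1\le\kappa'(\delta_\beta+\sqrt s)N, \tag{18}$$
where $\kappa'\ge1$ depends only on $\pi_0$ and $\beta$. In particular $|\hat f|\le2N$.

For each reported $\hat f$, draw $y_1,\dots,y_n$ independently from $\hat P=\hat F/|\hat f|$. By linear programming, find a polynomial $g$ of degree at most $k'$ that minimizes
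$$\sum_i\{1-g(x_i)\}_++\frac{2|\hat f|}n\sum_i\{g(y_i)\}_+. \tag{19}$$
Let $\tilde R$ be (2) with $\hat P$ replaced by the empirical law of the $y_i$. The average of $\tilde R(\{g<u\})$ over $u\in(0,1)$ is at most (19). Let $\hat A$ be the best of these sets, which is found by sorting.

Consider the fit in (18). Let $A^*$ attain $M$, and let $g^*$ be its majorant from Proposition 7. Then $(1-g^*)_+\le1_{A^*}$, and by hypercontractivity the variance of $g^*$ is bounded in terms of $k'$. Apply Chebyshev's inequality to $g^*$, and the Vapnik–Chervonenkis inequality to the $y_i$. For large $\kappa_1$, they give $R(\hat A)\le R(A^*)+sN$ with probability at least $0.98$.

As in Theorem 1, $\delta_\beta\le M/N$, since $\beta\le3/4$ and we may take $\kappa_0\ge8$. Proposition 3 applies with $d=\delta_\beta$. Taking $\kappa_0$ large in terms of $\kappa'$ and $a$, and then $s$ small in terms of $\kappa_0$ and $r$, gives both bounds.

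The nets have bounded size. Every other operation after step 1 is a spectral decomposition or a convex program of polynomial size. $\square$

## 6 Concluding remarks

The one-population strategy does not need an anchor, an eigenvalue constraint or a bound on the contamination rate, provided that each group has a nearly clean window. Affine equivariance can be retained because the output is a collection of fits, to which the breakdown bound of one half for a single estimator does not apply.

Some limitations remain. The universal constants have not been calibrated for use in small samples, and the results concern the scheme of §2.2 rather than the envelopes of the Forward Search. The reported regions may overlap. Theorem 2 needs overlaps that are small relative to $\pi_0^3$, a power that we do not claim to be sharp. Theorem 3 returns a list of bounded length rather than one fit per group, and its exponent, which comes from compactness, is not explicit.
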